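# A closed-curve proof of the Lyapunov exponent bound for feedback systems with a strongly convex backlash

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Vladimirov–Petersen bound on the Lyapunov exponents of a linear plant in feedback with a backlash. As in their work, the loop is stable without the backlash, the input is bounded and periodic, and the backlash set is a strongly convex compact containing the origin. The proof compares every trajectory with one periodic trajectory. The output of the latter is a closed curve, so its length is at least twice its diameter. This factor of two makes it unnecessary to estimate the backlash motion on any other trajectory. The resulting bound is at least as sharp as the original one and holds over every period, without passing to a limit. When it is negative, the periodic regime is unique and attracts all trajectories exponentially fast.

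## 1. Introduction

A stable linear system with a periodic input forgets its initial state and settles into a periodic motion. The same is true of contracting nonlinear systems [8]. A backlash in the feedback loop obstructs contraction, because its output keeps its value for as long as it stays clear of the boundary of the backlash set.

The backlash model used here is that of Krasnosel'skii and Pokrovskii [6], an instance of the Moreau sweeping process [7]. Convergence to periodic or almost periodic solutions of sweeping processes is known for strongly monotone perturbations [5] and for moving polyhedra [3]. Curvature provides another mechanism. For a periodically moving strongly convex set with no equilibria, Vladimirov [9] obtained exponential convergence at a rate governed by the length of the periodic solution (see the account in [10]).

Vladimirov and Petersen [10] carried this mechanism over to a closed loop. Their main result, [10, Section VI, (84) and the display after it], bounds the Lyapunov exponent of the difference of any two trajectories by an explicit number $\theta$. If $\theta<0$, there is a unique periodic regime and it is globally attracting. Their proof, the only one we know of, treats the two trajectories symmetrically. It obtains asymptotic bounds on the path length and speed of each backlash output. It then estimates a matrix pencil through a Schur complement, separates the two speeds by the Jensen inequality, and passes to the limit over distant time intervals.

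The present paper proves this result under the same assumptions by taking one of the two trajectories to be periodic. Such a trajectory has no transient. Moreover, its output must travel between its two most distant points *and back* in every period. The return trip supplies as much dissipation as [10] extracts from the second trajectory, whose motion can therefore be ignored. The asymptotic estimates, the Jensen step and the limit passage all drop out, and the matrix pencil is replaced by a maximum over the unit circle.

Several ingredients are taken from [10]: the limiting tube, the use of Brouwer's theorem, the Lyapunov function, the inequality for normals and the chord bound. What is needed of them is proved below. Measuring attraction by the length of a periodic solution goes back to [9], and the invariance in Lemma 1 is a familiar property of reachable sets (see, for example, [1]). Our contribution is the one-sided comparison and the closed-curve estimate which compensates for it.

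Section 2 describes the system and the assumptions. Section 3 constructs an invariant tube, and Section 4 derives a one-sided dissipation inequality. Section 5 states and proves the main theorem, and Section 6 concludes. Two appendices are not needed for that proof. Appendix A recovers the asymptotic bounds of [10, Theorem 2]. Appendix B proves convergence at large input amplitudes when the periodic output of the backlash-free loop has nonzero velocity almost everywhere.

## 2. The closed-loop system and assumptions

Let $\Theta\subset\mathbb R^p$ be a convex compact. Its cone of inward normals at $u\in\Theta$ is

$$
N_\Theta(u):=\{h\in\mathbb R^p:\ h^{\mathrm T}(v-u)\geqslant 0\ \text{ for all } v\in\Theta\}.
$$

The system has input $w(t)\in\mathbb R^m$, plant state $x(t)\in\mathbb R^n$ and backlash output $z(t)\in\mathbb R^p$, and is governed by

$$
\dot x=Ax+Bw+Ez,\qquad y=Cx,\qquad q:=z-y\in\Theta,\qquad \dot z=P_{N_\Theta(q)}(\dot y). \tag{1}
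$$

Here $A,B,C,E$ are constant matrices and $P_S$ is the metric projection onto $S$. Relations involving time derivatives are understood almost everywhere. With $F:=A+EC$, it follows from (1) that

$$
\dot x=Fx+Bw+Eq,\qquad \dot z\in N_\Theta(q),\qquad |\dot z|\leqslant|\dot y|. \tag{2}
$$

The last inequality holds because the projection is nonexpanding and fixes the origin.

As in [10], we take well-posedness as known: for locally integrable $w$, each initial state $(x(0),q(0))\in\mathbb R^n\times\Theta$ generates a unique locally absolutely continuous trajectory on $[0,\infty)$. This is the case of [4, Theorem 1] with the fixed convex set $\mathbb R^n\times\Theta$ and a perturbation affine in $(x,q)$. (The inclusion in (2) is equivalent to the projection formula in (1), since $\dot q$ is orthogonal to $N_\Theta(q)$.) We also use Brouwer's theorem [2]: a continuous map of a nonempty convex compact in Euclidean space into itself has a fixed point.

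The assumptions are those of [10].

**(A1)** The matrix $F$ is Hurwitz, $0\in\Theta$, and $w$ is measurable, bounded and $T$-periodic.

**(A2)** The set $\Theta$ is strongly convex with constant $R>0$. That is, for every $u\in\partial\Theta$ and every unit vector $h\in N_\Theta(u)$, it lies in the closed ball of radius $R$ centred at $u+Rh$.

Squaring the inequality $|v-u-Rh|\leqslant R$ and rescaling $h$ turns (A2) into

$$
2R\,h^{\mathrm T}(v-u)\geqslant |h|\,|v-u|^2,\qquad u,v\in\Theta,\quad h\in N_\Theta(u). \tag{3}
$$

At interior points $u$, this is trivial because $h=0$.

## 3. An invariant tube

Under (A1), the backlash-free equation $\dot\xi=F\xi+Bw$ has a unique $T$-periodic solution $\xi_T$. Put $\eta_T:=C\xi_T$. By (2), the deviation $\zeta:=x-\xi_T$ of any trajectory satisfies

$$
\dot\zeta=F\zeta+Eq,\qquad z-\eta_T=C\zeta+q,\qquad \dot y-\dot\eta_T=C(F\zeta+Eq). \tag{4}
$$

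For $u\in\mathbb R^n$, let $f_u(s):=\max_{v\in\Theta}u^{\mathrm T}\mathrm e^{sF}Ev$, and define

$$
\Xi:=\Big\{v\in\mathbb R^n:\ u^{\mathrm T}v\leqslant\int_0^\infty f_u(s)\,\mathrm ds\ \text{ for all }u\in\mathbb R^n\Big\}. \tag{5}
$$

The integral is a finite, nonnegative, sublinear function of $u$. It is therefore the support function of $\Xi$, which is a convex compact containing the origin. This is the set $\Xi_\infty$ of [10, (31)].

**Lemma 1.** *Suppose (A1) holds. For any $v\in\Xi$, any measurable $\Theta$-valued function $q$ and any $t\geqslant0$,*

$$
\mathrm e^{tF}v+\int_0^t\mathrm e^{sF}Eq(t-s)\,\mathrm ds\in\Xi .
$$

*In particular, if $\zeta(0)\in\Xi$, then $\zeta(t)\in\Xi$ for all $t\geqslant0$.*

*Proof.* The inequality in (5), applied to the vector $\mathrm e^{tF^{\mathrm T}}u$, gives $u^{\mathrm T}\mathrm e^{tF}v\leqslant\int_t^\infty f_u$. The inner product of $u$ with the second term is at most $\int_0^t f_u$. Adding these bounds proves the inclusion. For $v=\zeta(0)$, its left-hand side is $\zeta(t)$ by (4). ∎

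## 4. A one-sided dissipation inequality

Let $\mu<0$ be the largest real part of the eigenvalues of $F$. Fix any $\lambda\in(0,|\mu|)$ and any symmetric matrix $\Pi\succ0$ with

$$
\Pi F+F^{\mathrm T}\Pi\preccurlyeq-2\lambda\Pi .
$$

Such a matrix exists because $F+\lambda I_n$ is Hurwitz. Following [10], put

$$
H:=\tfrac12(\Pi E-F^{\mathrm T}C^{\mathrm T}),\qquad
\alpha:=\tfrac12\lambda_{\min}(CE+E^{\mathrm T}C^{\mathrm T}),\qquad
\beta:=\|\Pi^{-1/2}H\|^2,
$$

where $\|\cdot\|$ is the operator norm. For $g\geqslant0$, define

$$
\begin{aligned}
\psi(g)&:=\max_{a^2+b^2=1}\big(-\lambda a^2+2\sqrt\beta\,ab-(\alpha+g)b^2\big)\\
&\phantom{:}=\sqrt{\beta+\tfrac14(\alpha-\lambda+g)^2}-\tfrac12(\alpha+\lambda+g).
\end{aligned}\tag{6}
$$

To check the second line, substitute $a=\cos\varphi$, $b=\sin\varphi$. The maximised expression becomes $\frac12(\alpha-\lambda+g)\cos2\varphi+\sqrt\beta\sin2\varphi-\frac12(\alpha+\lambda+g)$. Thus $\psi$ is the function in [10, (75)]. As a maximum of nonincreasing affine functions of $g$, it is convex and nonincreasing. Its limit at infinity is $-\lambda$.

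For two trajectories with the same input, put

$$
X:=x_1-x_2,\qquad Q:=q_1-q_2,\qquad V:=X^{\mathrm T}\Pi X+|Q|^2. \tag{7}
$$

Then $\sqrt V$ is a norm of the difference of their states.

**Lemma 2.** *Suppose (A1) and (A2) hold, and let $g:=|\dot z_1|/(2R)$. Then*

$$
\sqrt{V(t)}\leqslant\sqrt{V(s)}\,\exp\int_s^t\psi(g(\tau))\,\mathrm d\tau,\qquad 0\leqslant s\leqslant t. \tag{8}
$$

*Proof.* By (3), $Q^{\mathrm T}\dot z_1\leqslant-g|Q|^2$. By the definition of an inward normal, $Q^{\mathrm T}\dot z_2\geqslant0$. Also, $\dot X=FX+EQ$ and $\dot Q=\dot z_1-\dot z_2-C\dot X$. With $a:=|\Pi^{1/2}X|$ and $b:=|Q|$, we obtain

$$
\begin{aligned}
\tfrac12\dot V&=X^{\mathrm T}\Pi FX+2X^{\mathrm T}HQ-Q^{\mathrm T}CEQ+Q^{\mathrm T}(\dot z_1-\dot z_2)\\
&\leqslant-\lambda a^2+2\sqrt\beta\,ab-(\alpha+g)b^2\ \leqslant\ \psi(g)V .
\end{aligned}
$$

Since $\psi$ is bounded, this differential inequality integrates to (8). ∎

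## 5. Contraction towards a periodic trajectory

The bound of [10] is expressed through

$$
\mho:=\operatorname{diam}\eta_T([0,T]),\qquad
d:=\operatorname{diam}(C\Xi+\Theta),\qquad
\delta:=\max\{|v|:\ v\in C(F\Xi+E\Theta)\},
$$

and

$$
\gamma_1:=\frac{(\mho-d)_+}{TR},\qquad
\gamma_\infty:=\frac{\|\dot\eta_T\|_\infty+\delta}{R},
$$

where $(\cdot)_+:=\max(\cdot,0)$ and $\|\cdot\|_\infty$ is the essential supremum norm. Put

$$
\theta:=\psi(0)-\frac{\gamma_1}{\gamma_\infty}\big(\psi(0)-\psi(\gamma_\infty)\big),\qquad
\theta_*:=\psi(0)-\frac{2\gamma_1}{\gamma_\infty}\big(\psi(0)-\psi(\gamma_\infty/2)\big), \tag{9}
$$

with $\theta=\theta_*:=\psi(0)$ if $\gamma_\infty=0$. The number $\theta$ is that of [10, (84)]. Since $\psi$ is convex, $\theta_*\leqslant\theta$.

**Theorem 1.** *Suppose (A1) and (A2) hold. Then the system (1) has a $T$-periodic trajectory such that the function $V$ in (7), formed for this trajectory and any other, satisfies*

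$$
V(t+T)\leqslant \mathrm e^{2\theta_*T}\,V(t),\qquad t\geqslant0. \tag{10}
$$

*For any two trajectories, $\sqrt{V(t)}=O(\mathrm e^{\theta_*t})$, and hence*

$$
\limsup_{t\to+\infty}\frac{\ln V(t)}{2t}\leqslant\theta_*\leqslant\theta. \tag{11}
$$

*If $\theta_*<0$, and in particular if $\theta<0$, the $T$-periodic trajectory is unique and every trajectory converges to it exponentially fast.*

*Proof.* The period map $(x(0),q(0))\mapsto(x(T),q(T))$ is Lipschitz by Lemma 2, since $\psi\leqslant\psi(0)$. By Lemma 1, it maps the convex compact $(\xi_T(0)+\Xi)\times\Theta$ into itself. Brouwer's theorem therefore gives a $T$-periodic trajectory $(x_*,z_*)$ with $x_*-\xi_T\in\Xi$ at all times. By (4) and (2),

$$
z_*-\eta_T\in C\Xi+\Theta,\qquad |\dot z_*|\leqslant|\dot\eta_T|+\delta. \tag{12}
$$

Take two instants at which the values of $\eta_T$ are $\mho$ apart. By (12), the values of $z_*$ at these instants are at least $\mho-d$ apart. They divide the closed curve $z_*$ into two arcs, each of which joins them. Hence

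$$
\int_0^T|\dot z_*(t)|\,\mathrm dt\geqslant2(\mho-d)_+ . \tag{13}
$$

By (12) and (13), the $T$-periodic function $g:=|\dot z_*|/(2R)$ takes values in $[0,\gamma_\infty/2]$ and has mean at least $\gamma_1$. On this interval, the convex function $\psi$ lies below its chord, which is a nonincreasing affine function with value $\theta_*$ at $\gamma_1$. Averaging gives

$$
\rho:=\frac1T\int_0^T\psi(g(t))\,\mathrm dt\leqslant\theta_* . \tag{14}
$$

(If $\gamma_\infty=0$, then $g=0$ and (14) is immediate.)

Now apply Lemma 2 with $z_1=z_*$. It gives $V(t+T)\leqslant\mathrm e^{2\rho T}V(t)$, which proves (10). Over $[0,t]$, an incomplete period contributes at most $(\psi(0)-\rho)T$ to the integral of $\psi(g)-\rho$, so that

$$
\sqrt{V(t)}\leqslant \mathrm e^{(\psi(0)-\rho)T}\,\mathrm e^{\rho t}\sqrt{V(0)},\qquad t\geqslant0. \tag{15}
$$

For two arbitrary trajectories, compare each with the periodic one and use the triangle inequality for $\sqrt V$. This yields $\sqrt{V(t)}=O(\mathrm e^{\theta_*t})$ and (11).

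Finally, if $\rho<0$, then (15) gives exponential convergence. For a second $T$-periodic trajectory, $V$ would be periodic and tend to zero, so the two trajectories coincide. By (14), this applies whenever $\theta_*<0$. ∎

The case $\psi(0)<0$, which [10] discusses separately without strong convexity, never occurs. Indeed, the estimate in Lemma 2 shows that $(\Pi X-C^{\mathrm T}Q)^{\mathrm T}(FX+EQ)\leqslant\psi(0)V$ for all vectors $X,Q$. The left-hand side vanishes for $X=-F^{-1}EQ$, so $\psi(0)\geqslant0$.

## 6. Conclusion

Under (A1) and (A2), the Lyapunov exponent bound of [10] follows from an invariant tube, one differential inequality, and the fact that a closed curve is at least twice as long as its diameter. Only the backlash motion along a single periodic trajectory has to be estimated. The argument also gives the per-period estimate (10) and the exponent $\theta_*\leqslant\theta$. Any further information on the speed of that trajectory can be inserted directly into (14), as Appendix B illustrates.

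## Appendix A. Path length and speed for arbitrary initial conditions

The proof of Theorem 1 bypasses [10, Theorem 2]. For completeness, we note that Lemma 1 yields that result as well.

**Proposition 1.** *Suppose (A1) holds; strong convexity is not required. Then every trajectory satisfies*

$$
\liminf_{\tau\to+\infty}\int_\tau^{\tau+T}|\dot z(t)|\,\mathrm dt\geqslant(\mho-d)_+,\qquad
\operatorname*{ess\,lim\,sup}_{t\to+\infty}|\dot z(t)|\leqslant\|\dot\eta_T\|_\infty+\delta .
$$

*Proof.* Lemma 1 with $v=0$ gives $\zeta(t)\in\Xi+\mathrm e^{tF}\zeta(0)$. By (4) and (2), both relations in (12) then hold for $z$, up to errors which tend to zero as $t\to+\infty$. The second of them gives the speed bound. Every interval $[\tau,\tau+T]$ contains two instants at which the values of $\eta_T$ are $\mho$ apart. The corresponding values of $z$ are at least $\mho-d-o(1)$ apart, which gives the length bound. ∎

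## Appendix B. Inputs of large amplitude

It is suggested in [10, Section VI] that $\theta$ can be made negative by enlarging and shaping the input. This is not possible for every plant. By (12) and (13), $\gamma_1\leqslant\gamma_\infty/2$. Take the scalar system with $A=B=C=1$, $E=-2$ and $\Theta=[-1,1]$. Then $F=-1$, $\psi>-1$, and $\psi(0)\geqslant-\alpha=2$ by (6). Hence $\theta\geqslant\frac12$ for every input and every admissible $\lambda$ and $\Pi$.

The mean $\rho$ in (14) nevertheless gives convergence at large amplitudes, under a nondegeneracy condition. This condition holds, for instance, if $w$ is a trigonometric polynomial and $\eta_T$ is not constant, and so covers sinusoidal inputs in the example above.

**Proposition 2.** *Suppose (A1) and (A2) hold, and $\dot\eta_T\ne0$ almost everywhere. Let $0<\kappa<|\mu|$. Then, for all sufficiently large $\nu$, the system with input $\nu w$ has a unique $T$-periodic trajectory, and every trajectory is at distance $O(\mathrm e^{-\kappa t})$ from it.*

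*Proof.* Choose $\lambda\in(\kappa,|\mu|)$. Scaling the input replaces $\eta_T$ by $\nu\eta_T$ and leaves $\Xi$, $\delta$ and $\psi$ unchanged. Let $z_\nu$ be the periodic output constructed in Theorem 1 for the input $\nu w$. By (12), $z_\nu/\nu\to\eta_T$ uniformly as $\nu\to+\infty$, and

$$
r_\nu:=|\dot\eta_T|+\frac{\delta}{\nu}-\frac{|\dot z_\nu|}{\nu}\geqslant0 .
$$

Arc length is a supremum of lengths of inscribed polygons, so it is lower semicontinuous under uniform convergence. Therefore $\int_0^T r_\nu\to0$, and $|\dot z_\nu|/\nu\to|\dot\eta_T|$ in $L_1[0,T]$.

Since $\dot\eta_T\neq0$ almost everywhere, $|\dot z_\nu|\to+\infty$ in measure on $[0,T]$. The function $\psi$ is bounded and tends to $-\lambda$ at infinity, so the mean $\rho$ in (14) tends to $-\lambda<-\kappa$. The claim follows from (15) and the last paragraph of the proof of Theorem 1. ∎
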